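# Worst-case alignment of the eigenvectors of Sobolev kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvectors of kernel matrices for kernels of different smoothness have been observed to be aligned. We ask how much of this alignment survives if nothing is assumed about the distribution of the points.

We consider Sobolev kernels of Matérn orders $0<\mu<\nu$ and $n$ distinct points in a fixed bounded subset of $\mathbb R^d$, and we measure alignment in mean square. The leading $i$ eigenvectors for the rougher kernel lie almost entirely in the span of the leading $j$ eigenvectors for the smoother kernel once $j$ is a large multiple of $i(n/i)^\kappa$, where $\kappa=\frac{1-\mu/\nu}{1+2\mu/d}$. With the roles exchanged, at least a fraction close to $1/\binom{d+\lfloor\nu\rfloor}{d}$ is captured. For large $i$, the threshold is sharp up to a constant factor in both directions. The fraction is asymptotically sharp if $\mu\lfloor\nu\rfloor<\nu$, in particular if the rougher kernel is the exponential kernel.

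## 1 Introduction

Kernel matrices $k(X,X)=(k(x,z))_{x,z\in X}$ underlie most methods of scattered data approximation [9]. Their eigenvalues govern stability [7], and their leading eigenvectors determine what a low-rank approximation retains. Since the smoothness of the kernel is a modelling choice, one would like to know how much these eigenvectors depend on it.

Wenzel and Iske [11] compared the Rayleigh quotients for two kernels of different smoothness, with a loss given by a power of the separation distance $q_X$. For random points they also plotted the squared inner products between the two sorted eigenbases, and found them concentrated near the diagonal. Their inequality has been applied to inverse theorems [10] and has a counterpart for unsymmetric matrices [12]. However, it degenerates as soon as two points approach each other. This suggests the following question: *How far can the mass in their plot move away from the diagonal when the points are arbitrary?*

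Other work on eigenvectors of kernel matrices concerns different comparisons. Belkin [2] showed that, for one infinitely smooth radial kernel, the span of the leading eigenfunctions depends little on the measure. Barthelmé and Usevich [1] described the spectrum of a fixed configuration in the flat limit. Perturbation results such as [8] compare a random kernel matrix with its population counterpart. We are not aware of an eigenvector comparison between two Sobolev kernels that is uniform in the points.

We give such a comparison for orders $0<\mu<\nu$ on a bounded set. It has two features.

- **A threshold.** To capture the leading $i$ eigenvectors of one matrix in mean square, one needs about $i(n/i)^\kappa$ leading eigenvectors of the other in the worst case, for large $i$. The exponent $\kappa<1$ is the same in both directions.
- **An asymmetry.** Beyond the threshold, the leading eigenspace for the rougher kernel is captured almost completely. For the smoother kernel this is guaranteed exactly when $\nu<1$. In general the guaranteed fraction is at least $1/\binom{d+\lfloor\nu\rfloor}{d}$ in the limit, with equality if $\mu\lfloor\nu\rfloor<\nu$.

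The proofs use adaptive dyadic partitions and local polynomial approximation, which go back to Birman and Solomyak [3]. See [4, 6] for recent eigenvalue estimates with general measures. Splitting off a band-limited part is a standard device, used for instance in [5], and one of our examples relies on the flat limit mechanism of [1].

Section 2 fixes the notation. Section 3 compares the eigenvalues of the two matrices, and Section 4 proves the main result. Section 5 constructs worst-case point sets, and Section 6 lists what remains open.

## 2 Background

### 2.1 Sobolev kernels

Let $\Omega\subset\mathbb R^d$ be bounded with nonempty interior. For $s>0$ and real-valued $f\in H^{s+d/2}(\mathbb R^d)$ we write

$$\|f\|_s^2=\int_{\mathbb R^d}(1+\|\omega\|^2)^{s+d/2}|\hat f(\omega)|^2\,d\omega .$$

A kernel on $\Omega$ has *order* $s$ if its reproducing kernel Hilbert space is the restriction of $H^{s+d/2}(\mathbb R^d)$ to $\Omega$, with equivalent norms. This covers all kernels $\Phi(x-z)$ with $\hat\Phi(\omega)\asymp(1+\|\omega\|^2)^{-s-d/2}$, such as the Matérn kernel with parameter $s$. The exponential kernel has order $1/2$.

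We fix two kernels of orders $0<\mu<\nu$. Given a set $X\subset\Omega$ of $n$ distinct points, $A$ is the kernel matrix of order $\nu$ and $B$ is that of order $\mu$. In the notation of [11], $\tau=\nu+d/2$, $\sigma\tau=\mu+d/2$ and $B=A^{(\sigma)}$. The pair $(K,s)$ stands for either $(A,\nu)$ or $(B,\mu)$. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$ and the two kernels.

Minimal norm interpolation and duality give, uniformly in $X$,

$$u^\top K^{-1}u\asymp\min_{f|_X=u}\|f\|_s^2,\qquad 
\alpha^\top K\alpha\asymp\int_{\mathbb R^d}(1+\|\omega\|^2)^{-s-d/2}\Big|\sum_{x\in X}\alpha_xe^{\mathrm i\omega^\top x}\Big|^2d\omega. \tag{1}$$

The minimizer depends linearly on $u$ and is denoted by $f_u$.

Let $m_0=\lceil\nu+d/2\rceil$. For $0<r\le1$ we have $1+\|\omega\|^2\le r^{-2}(1+r^2\|\omega\|^2)$, and therefore

$$\|g\|_s^2\le Cr^{-2s-d}\sum_{|\beta|\le m_0}r^{2|\beta|}\|\partial^\beta g\|_{L^2}^2 . \tag{2}$$

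### 2.2 Overlap of leading eigenspaces

We order the eigenvalues decreasingly, $\lambda_1(K)\ge\dots\ge\lambda_n(K)$. By Eq. (1), $l\lambda_l(K)\le\operatorname{tr}K\le C_0n$. Let $P_l^K$ be the orthogonal projector onto the first $l$ eigenvectors. For multiple eigenvalues any choice is allowed. For $l<n$ we have $I-P_l^K\preceq\lambda_{l+1}(K)K^{-1}$, so

$$\|(I-P_l^K)f|_X\|^2\le C\lambda_{l+1}(K)\|f\|_s^2. \tag{3}$$

For $1\le i\le j\le n$ we define the *overlaps*

$$\mathcal O_{B\to A}(i,j)=\frac1i\|P_j^AP_i^B\|_F^2,\qquad \mathcal O_{A\to B}(i,j)=\frac1i\|P_j^BP_i^A\|_F^2 .$$

If $v_l$ and $w_l$ are the sorted orthonormal eigenvectors of $A$ and $B$, then $\mathcal O_{B\to A}(i,j)=\frac1i\sum_{l\le i}\sum_{l'\le j}\langle w_l,v_{l'}\rangle^2$. Thus the overlaps lie in $[0,1]$ and are the normalized masses of corner rectangles of the plot in [11].

We use the quantities

$$\gamma=1+\frac{2\mu}d,\qquad \kappa=\frac{1-\mu/\nu}{\gamma},\qquad J=i\Big(\frac ni\Big)^{\kappa},\qquad D_m=\binom{d+m}{d},\qquad D=D_{\lfloor\nu\rfloor}.$$

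Here $D_m$ is the dimension of the space of polynomials of degree at most $m$. Note that $i\le J\le n$ and

$$(J/j)^\gamma=(n/i)^{1-\mu/\nu}(i/j)^\gamma. \tag{4}$$

## 3 Estimates on eigenvalues

### 3.1 Lower and upper bounds

We begin with two bounds of classical type. Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ with support in $\{\|x\|<1/2\}$ and $\psi=1$ on $\{\|x\|\le1/4\}$.

**Lemma 3.1.** *Let $0<r\le1$, let $Y\subset\mathbb R^d$ be a finite set with mutual distances at least $r$, and put $g_y=\psi((\cdot-y)/r)$. Then*

$$\Big\|\sum_{y\in Y}\alpha_yg_y\Big\|_s^2\le Cr^{-2s}\|\alpha\|^2 .$$

*If each $y\in Y$ has at least $M>0$ points of $X$ within distance $r/4$, then $\lambda_{|Y|}(K)\ge cMr^{2s}$.*

*Proof.* The supports are disjoint, so the first claim follows from Eq. (2). The vector $u=\sum_y\alpha_yg_y|_X$ satisfies $\|u\|^2\ge M\|\alpha\|^2$. By Eq. (1), we get $u^\top K^{-1}u\le CM^{-1}r^{-2s}\|u\|^2$ on a space of dimension $|Y|$. The min-max principle gives the second claim. ∎

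**Lemma 3.2.** *Let $X$ be partitioned into cells $W_1,\dots,W_N$ of diameters at most $r_1,\dots,r_N$, and let $0\le m\le\lfloor\nu\rfloor$ be an integer. Then*

$$\sum_{l>D_mN}\lambda_l(K)\le C\sum_{t=1}^N|W_t|\int_{\mathbb R^d}(1+\|\omega\|^2)^{-s-d/2}\min(1,r_t\|\omega\|)^{2m+2}\,d\omega. \tag{5}$$

*In particular,*

$$\sum_{l>DN}\lambda_l(K)\le C\sum_{t=1}^N|W_t|\,r_t^{2s}. \tag{6}$$

*Proof.* Let $V_t$ be the space of vectors supported on $W_t$ that are orthogonal to all polynomials of degree at most $m$. The orthogonal sum $V$ of these spaces has codimension at most $D_mN$. By Ky Fan's principle, the left side of Eq. (5) is at most the trace of the compression of $K$ to $V$.

Sum $|\sum_x\alpha_xe^{\mathrm i\omega^\top x}|^2$ over an orthonormal basis of $V_t$. The result is the squared distance in $\ell^2(W_t)$ from $e^{\mathrm i\omega^\top\cdot}$ to the complex polynomials of degree at most $m$. Comparing with $0$ and with a Taylor polynomial bounds it by $|W_t|\min(1,r_t\|\omega\|)^{2m+2}$. Now Eq. (1) gives Eq. (5).

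For $m=\lfloor\nu\rfloor$ we have $0<s<m+1$. Bounding the weight by $\|\omega\|^{-2s-d}$ and rescaling gives Eq. (6). ∎

### 3.2 Comparison of the two spectra

The next lemma shows that a single eigenvalue constrains the geometry of $X$ on all scales.

**Lemma 3.3.** *For $1\le i\le n$ there are $h>0$ with $h^{2s}\le i\lambda_i(K)/n$ and a partition of $X$ into layers $X_0,X_1,\dots$ with the following properties:*

1. *$|X_a|\le Cn2^{-2sa}$ for all $a$.*
2. *$X_a$ is covered by at most $Ci$ cubes of side $2^ah$.*
3. *$X_a$ is empty for $a>C(1+\log(n/i))$.*

*Proof.* Put $\lambda=\lambda_i(K)$. Call a half-open dyadic cube of side $\ell\le1$ *heavy* if it contains more than $C_1\lambda\ell^{-2s}$ points of $X$.

If the constant $C_1$ is large enough, there are at most $Ci$ heavy cubes of each side length. For $r:=2\sqrt d\,\ell>1$ this holds because $\Omega$ is bounded. For $r\le1$, suppose that their number exceeds a sufficiently large dimensional constant times $i$. Then $i$ of them have centres at mutual distance at least $r$, and Lemma 3.1 yields $\lambda\ge cC_1\lambda$. This is false for $C_1=2/c$.

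Let $h\le1$ be the largest power of two with $nh^{2s}\le i\lambda$. Since $i\lambda\le C_0n$, we also have $i\lambda\le Cnh^{2s}$. Start from the unit cubes and repeatedly split every heavy cube of side larger than $h$ into its $2^d$ children. Let $X_a$ consist of the points in the final cubes of side $2^ah$.

Each final cube is a unit cube or a child of a heavy cube, which gives property 2. For $a\ge1$ the final cubes are not heavy, so

$$|X_a|\le Ci\lambda(2^ah)^{-2s}\le Cn2^{-2sa}.$$

For $a=0$ property 1 is trivial. Finally, a cube of side $2^ah$ that contains a point and is not heavy satisfies $(2^ah)^{2s}\le C_1\lambda\le C(n/i)h^{2s}$. This gives property 3. ∎

Using the layers of one matrix to estimate the other, we obtain a comparison that involves no geometric quantity.

**Theorem 3.4.** *There is a constant $C_2\ge1$ such that for all $X\subset\Omega$, all $i$ and all $C_2J\le j<n$,*

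$$\lambda_{j+1}(A)^{\mu/\nu}\le C\lambda_i(B)\,(i/j)^{\gamma}, \tag{7}$$

$$\lambda_{j+1}(B)\le C\lambda_i(A)^{\mu/\nu}\,(J/j)^{\gamma}. \tag{8}$$

*Proof.* Let $J\le p\le n$ and $\eta=(\nu-\mu)/(2\nu)$. Given the layers of Lemma 3.3 and an integer $a_0\ge0$, divide each edge of each cube covering $X_a$ into

$$\big\lceil(p/i)^{1/d}2^{-\eta|a-a_0|}\big\rceil$$

equal parts. This partitions $X_a$ into cells of diameter at most $C2^ah(i/p)^{1/d}2^{\eta|a-a_0|}$. The total number of cells is at most $Ci(1+\log(n/i))+Cp$. This is at most $Cp$, because $p\ge i(n/i)^\kappa$ and $\kappa>0$.

For Eq. (8), take the layers of $A$ and $a_0=0$. With a constant $C_3\ge1$, Eq. (6) gives

$$\sum_{l>C_3p}\lambda_l(B)\le Cnh^{2\mu}\Big(\frac ip\Big)^{2\mu/d}\sum_{a\ge0}2^{-(2\nu-2\mu-2\mu\eta)a}\le Cn\Big(\frac{i\lambda_i(A)}n\Big)^{\mu/\nu}\Big(\frac ip\Big)^{2\mu/d}.$$

For Eq. (7), take the layers of $B$, and let $a_0\ge0$ be the smallest integer with $n2^{-2\mu a_0}\le p$. Then $(2^{a_0}h)^{2\mu}\le Ci\lambda_i(B)/p$. The layers with $a>a_0$ contain at most $Cp$ points, and we make each of these points a cell of diameter zero. Enlarging $C_3$ if necessary, Eq. (6) gives

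$$\begin{aligned}\sum_{l>C_3p}\lambda_l(A)&\le Cn2^{-2\mu a_0}(2^{a_0}h)^{2\nu}\Big(\frac ip\Big)^{2\nu/d}\sum_{a\le a_0}2^{-(\nu-\mu)(a_0-a)}\\&\le Cp\Big(\frac{i\lambda_i(B)}p\Big)^{\nu/\mu}\Big(\frac ip\Big)^{2\nu/d}.\end{aligned}$$

Now put $C_2=2C_3$ and $p=j/C_2$. Both claims follow from $\lambda_{j+1}(K)\le\frac2j\sum_{l>j/2}\lambda_l(K)$ and Eq. (4). ∎

## 4 Alignment for arbitrary point sets

### 4.1 Frequency splitting

For $0<r\le1$ write $f=f^\flat+f^\sharp$, where the Fourier transform of $f^\flat$ is the restriction of $\hat f$ to $\{\|\omega\|\le1/r\}$. Then

$$\|f^\flat\|_\nu^2\le Cr^{-2(\nu-\mu)}\|f\|_\mu^2,\qquad \|f^\sharp\|_\mu^2\le r^{2(\nu-\mu)}\|f\|_\nu^2. \tag{9}$$

The following pointwise bounds do not grow with the number of vectors.

**Lemma 4.1.** *Let $(u_l)$ be orthonormal vectors in the range of $P_i^K$, and let $f_l=f_{u_l}$ be their minimal interpolants of order $s$. Then $\|f_l\|_s^2\le C/\lambda_i(K)$. Moreover, for all $x\in\mathbb R^d$ and $s<|\beta|\le m_0$,*

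$$\sum_l|f_l^\sharp(x)|^2\le\frac{Cr^{2s}}{\lambda_i(K)},\qquad \sum_l|\partial^\beta f_l^\flat(x)|^2\le\frac{Cr^{2s-2|\beta|}}{\lambda_i(K)} .$$

*Proof.* By Eq. (1), $\|\sum_l\alpha_lf_l\|_s^2\le C\|\alpha\|^2/\lambda_i(K)$. For a bounded linear functional $T$, the choice $\alpha_l=Tf_l$ gives $\sum_l|Tf_l|^2\le C\|T\|^2/\lambda_i(K)$. By the Cauchy–Schwarz inequality, the squared norms of $f\mapsto f^\sharp(x)$ and $f\mapsto\partial^\beta f^\flat(x)$ are bounded by constant multiples of

$$\int_{\|\omega\|>1/r}\|\omega\|^{-2s-d}\,d\omega\qquad\text{and}\qquad\int_{\|\omega\|\le1/r}\|\omega\|^{2|\beta|-2s-d}\,d\omega .$$

Evaluating these integrals gives the claim. ∎

### 4.2 Alignment of leading eigenspaces

**Theorem 4.2 (Main result).** *Let $\Omega\subset\mathbb R^d$ be bounded and fix kernels of orders $0<\mu<\nu$. There is a constant $C$ such that for every set $X\subset\Omega$ of $n$ distinct points and all $1\le i\le j\le n$,*

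$$\mathcal O_{B\to A}(i,j)\ge1-C\,(J/j)^{\gamma}, \tag{10}$$

$$\mathcal O_{A\to B}(i,j)\ge\frac1D-C\,(J/j)^{\gamma/2}. \tag{11}$$

*Proof.* Both bounds are trivial for $j=n$. After enlarging $C$, they are also trivial for $j<C_2J$. We may therefore assume that Theorem 3.4 applies.

**First inequality.** Let $w_1,\dots,w_i$ be the leading eigenvectors of $B$, and let $f_l$ be their minimal interpolants of order $\mu$. Define $r\le1$ by $r^{2\nu}=i\lambda_{j+1}(A)/(C_0n)$. We estimate $f_l^\flat$ by Eqs. (3) and (9), and $f_l^\sharp$ pointwise by Lemma 4.1:

$$\begin{aligned}\sum_{l\le i}\|(I-P_j^A)w_l\|^2&\le C\lambda_{j+1}(A)\sum_{l\le i}\|f_l^\flat\|_\nu^2+2\sum_{x\in X}\sum_{l\le i}|f_l^\sharp(x)|^2\\&\le\frac{C}{\lambda_i(B)}\Big(i\lambda_{j+1}(A)r^{-2(\nu-\mu)}+nr^{2\mu}\Big).\end{aligned}$$

By the choice of $r$, this yields

$$1-\mathcal O_{B\to A}(i,j)\le C\Big(\frac ni\Big)^{1-\mu/\nu}\frac{\lambda_{j+1}(A)^{\mu/\nu}}{\lambda_i(B)}. \tag{12}$$

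Eqs. (7) and (4) now give Eq. (10).

**Second inequality.** Define $\varepsilon>0$ by $\varepsilon^2=\lambda_{j+1}(B)/\lambda_i(A)^{\mu/\nu}$. In view of Eq. (8), it suffices to prove

$$\|P_j^BP_i^A\|_F^2\ge i/D-C\varepsilon i. \tag{13}$$

We may assume $\varepsilon\le1$. Define $r>0$ by the first of the relations

$$\lambda_i(A)r^{-2\nu}=\varepsilon,\qquad \lambda_{j+1}(B)r^{-2\mu}=\varepsilon^{2+\mu/\nu}\le\varepsilon^2, \tag{14}$$

which implies the second. From now on, $f_u$ is the minimal interpolant of order $\nu$.

Suppose first that $r>1$. For every unit vector $u$ in the range of $P_i^A$, Eq. (3) and $\|f_u\|_\mu\le\|f_u\|_\nu$ give

$$\|(I-P_j^B)u\|^2\le C\lambda_{j+1}(B)/\lambda_i(A)=C\lambda_{j+1}(B)r^{-2\nu}/\varepsilon\le C\varepsilon .$$

This implies Eq. (13).

Now let $r\le1$. Choose a maximal subset $Y\subset X$ with mutual distances at least $r$, and put $N=|Y|$. Every point of $X$ is within distance $r$ of $Y$. We distinguish two cases.

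*Case 1: $N\ge i/D$.* Here bump functions supply enough aligned directions. The vectors $g_y|_X$ from Lemma 3.1 are orthogonal and have norm at least one. Let $u$ be one of them, normalized, and put $e=(I-P_i^A)u$ and $e'=(I-P_j^B)u$. Lemma 3.1 and Eqs. (3) and (14) give $\|e\|^2\le C\varepsilon$ and $\|e'\|^2\le C\varepsilon^2$. Hence

$$\|P_j^BP_i^Au\|\ge\langle P_i^Au,P_j^Bu\rangle=1-\|e\|^2-\|e'\|^2+\langle e,e'\rangle\ge1-C\varepsilon .$$

Summing the squares over the $N$ orthonormal vectors proves Eq. (13).

*Case 2: $N<i/D$.* Here we can afford to prescribe derivatives on $Y$. Let $F$ be the space of all $u$ in the range of $P_i^A$ with

$$\partial^\beta f_u^\flat(y)=0\qquad\text{for all }y\in Y\text{ and }1\le|\beta|\le\lfloor\nu\rfloor .$$

These are $(D-1)N$ linear conditions, so $\dim F\ge i-(D-1)N\ge i/D$.

Take an orthonormal basis $(u_l)$ of $F$, put $f_l=f_{u_l}$, and consider the vector-valued function $G=(f_l^\flat)_l$. By Lemma 4.1 and Eq. (14),

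$$r^{2|\beta|}\|\partial^\beta G(x)\|^2\le C/\varepsilon \tag{15}$$

for all $x\in\mathbb R^d$ and $\lfloor\nu\rfloor<|\beta|\le m_0$. At $y\in Y$, the same lemma and $\sum_lu_l(y)^2\le1$ give

$$\|G(y)\|^2\le2\sum_lu_l(y)^2+2\sum_l|f_l^\sharp(y)|^2\le C/\varepsilon .$$

The derivatives of $G$ of orders $1,\dots,\lfloor\nu\rfloor$ vanish at $y$. Taylor's formula therefore extends Eq. (15) to all $|\beta|\le m_0$, provided that $x$ is within distance $2r$ of $Y$.

Choose a smooth function $\chi$ that equals one on $X$, is supported within distance $2r$ of $Y$, and satisfies $|\partial^\beta\chi|\le Cr^{-|\beta|}$ for $|\beta|\le m_0$. Its support has volume at most $CNr^d$. The function $\tilde f_l=\chi f_l^\flat+f_l^\sharp$ still interpolates $u_l$. We apply Eqs. (2) and (15) to its first term, and Eq. (9) and Lemma 4.1 to its second:

$$\sum_l\|\tilde f_l\|_\mu^2\le\frac{CNr^{-2\mu}}{\varepsilon}+\frac{Ci\,r^{2(\nu-\mu)}}{\lambda_i(A)}\le\frac{Ci\,r^{-2\mu}}{\varepsilon}.$$

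By Eqs. (3) and (14), $\sum_l\|(I-P_j^B)u_l\|^2\le C\varepsilon i$. Consequently

$$\|P_j^BP_i^A\|_F^2\ge\sum_l\|P_j^Bu_l\|^2\ge\dim F-C\varepsilon i,$$

which proves Eq. (13). ∎

**Example 4.3.** The experiments in [11] compare the quadratic Matérn kernel ($\nu=5/2$) with the exponential kernel ($\mu=1/2$). For $d=1$ we obtain $J=i^{3/5}n^{2/5}$ and $D=3$. For $d=3$ we obtain $J=i^{2/5}n^{3/5}$ and $D=10$.

**Remark 4.4.** The main result of [11] states that $A\preceq CB$ and $B\preceq Cq_X^{-2(\nu-\mu)}A$. It implies

$$1-\mathcal O_{B\to A}(i,j)\le Cq_X^{-2(\nu-\mu)}\lambda_{j+1}(A)/\lambda_i(B).$$

For $j\le n-2$, this bound tends to infinity when two points merge. Theorem 4.2 is unaffected by such a merger, and it also covers the opposite direction.

## 5 Worst-case point sets

All examples consist of two disjoint parts, $X=Y\cup Z$. For $W\subset X$, let $\Pi_W$ be the coordinate projector and let $K_W$ be the principal submatrix. Inserting $I=\Pi_Y+\Pi_Z$ between the two projectors gives

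$$\|P_l^AP_{l'}^B\|_F\le\|\Pi_YP_l^A\|_F+\|\Pi_ZP_{l'}^B\|_F. \tag{16}$$

The $W\times W$ block of $P_l^K$ is bounded above both by $I$ and by $K_W/\lambda_l(K)$. Monotonicity of eigenvalues therefore gives, for every $p\ge0$,

$$\|\Pi_WP_l^K\|_F^2\le p+\frac1{\lambda_l(K)}\sum_{l'>p}\lambda_{l'}(K_W). \tag{17}$$

### 5.1 Sharpness of the threshold

Two different length scales already force the threshold $J$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. If $8D/\varepsilon\le i\le j\le c_\varepsilon J$, then some $n$-point set in $\Omega$ has $\mathcal O_{B\to A}(i,j)\le\varepsilon$, and some $n$-point set in $\Omega$ has $\mathcal O_{A\to B}(i,j)\le\varepsilon$.*

*Proof.* For $N\ge l$ and $L\le1$, we build an *$(N,l,L)$-patch* as follows. Split a cube of side $L$ into subcubes of side $r=L/\lceil l^{1/d}\rceil$ and select $l$ of their centres. Distribute $N$ distinct points as evenly as possible among the balls of radius $r/4$ around these centres.

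If $X$ contains such a patch, Lemma 3.1 gives $\lambda_l(K)\ge cNL^{2s}l^{-1-2s/d}$. Let $W\subset X$ lie in a cube of side $L'$, and let $p\ge D$. Split that cube into $\lfloor(p/D)^{1/d}\rfloor^d$ equal subcubes and apply Eq. (6) to $K_W$. Then Eq. (17) yields

$$\|\Pi_WP_l^K\|_F^2\le p+Cl\,\frac{|W|}N\Big(\frac{L'}L\Big)^{2s}\Big(\frac lp\Big)^{2s/d}. \tag{18}$$

Put $\theta=\varepsilon/8$ and $p=\theta i\ge D$. We take $c_\varepsilon\le1/2$, so that $i\le j\le n/2$. The sets $Y$ and $Z$ will be patches of sides $L$ and $tL$ in disjoint cubes in $\Omega$. Any ratio $t>0$ can be realized by making $L$ small.

For the first claim, let $Y$ be an $(n-j,i,L)$-patch and $Z$ a $(j,j,tL)$-patch. By Eq. (18),

$$\frac1i\|\Pi_YP_j^A\|_F^2\le\theta+C_\theta\frac ni\Big(\frac ji\Big)^{2\nu/d}t^{-2\nu},\qquad \frac1i\|\Pi_ZP_i^B\|_F^2\le\theta+C_\theta\frac jn\,t^{2\mu}.$$

For the second claim, let $Y$ be an $(n-i,j,L)$-patch and $Z$ an $(i,i,tL)$-patch. Then

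$$\frac1i\|\Pi_YP_i^A\|_F^2\le\theta+C_\theta\frac ni\,t^{-2\nu},\qquad \frac1i\|\Pi_ZP_j^B\|_F^2\le\theta+C_\theta\frac jn\Big(\frac ji\Big)^{2\mu/d}t^{2\mu}.$$

In either case, choose $t$ so that the first bound equals $2\theta$. The second bound then becomes

$$\theta+C_\theta'\,\frac jn\Big(\frac ni\Big)^{\mu/\nu}\Big(\frac ji\Big)^{2\mu/d}=\theta+C'_\theta\,(j/J)^\gamma .$$

This is at most $2\theta$ if $c_\varepsilon$ is small enough. By Eq. (16), the overlap is at most $8\theta=\varepsilon$. ∎

### 5.2 Sharpness of the fraction

Let $b$ be the largest integer with $b\le\nu$ and $b\mu<\nu$. Then $b\ge1$ exactly when $\nu\ge1$. The next theorem allows $j=n-i$. For $\nu\ge1$ and large $i$, a fixed fraction of the *first* $i$ eigenvectors of $A$ can thus lie in the span of the *last* $i$ eigenvectors of $B$.

**Theorem 5.2.** *For all $1\le i\le j\le n-i$ there is an $n$-point set $X\subset\Omega$ with*

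$$\mathcal O_{A\to B}(i,j)\le\frac1{D_b}+\frac C{\sqrt i}.$$

*Proof.* We may assume $b\ge1$. Let $U$ be a set of $D_b$ points that is unisolvent for polynomials of degree at most $b$. Put $N=\lceil i/D_b\rceil$ and fix distinct interior points $z_0,\dots,z_N$ of $\Omega$.

Let $Z$ consist of $i$ of the points of $\bigcup_{t=1}^N(z_t+\delta U)$. Let $Y=z_0+LY_0$, where $Y_0$ is a fixed set of $n-i$ points. We let $\delta,L\to0$, and constants in this limit may depend on all fixed data.

Write $\Lambda=\lambda_{\min}(A_Z)$. Interlacing and Lemma 3.1 give

$$\lambda_i(A)\ge\Lambda,\qquad \lambda_j(B)\ge\lambda_{n-i}(B)\ge cL^{2\mu}.$$

Eq. (6), and Eq. (5) with $m=0$, give

$$\sum_{l>D}\lambda_l(A_Y)=O(L^{2\nu}),\qquad \sum_{l>N}\lambda_l(B_Z)=O(\Gamma),\qquad 
\Gamma=\begin{cases}\delta^{2\mu},&\mu<1,\\ \delta^2\log(1/\delta),&\mu\ge1.\end{cases}$$

Appendix A shows that $\Lambda\ge c\delta^{2b}$, and that $\Lambda/\delta^{2\nu}\to\infty$ if $b=\nu$. If $b<\nu$, then $b/\nu<\min(1,1/\mu)$. If $b=\nu$, then $\mu<1$. In both cases it follows that

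$$\Gamma^{1/(2\mu)}=o\big(\Lambda^{1/(2\nu)}\big).$$

Let $L$ be the geometric mean of these two quantities. Then $L\to0$, $L^{2\nu}=o(\Lambda)$ and $\Gamma=o(L^{2\mu})$. By Eq. (17),

$$\|\Pi_YP_i^A\|_F^2\le D+o(1),\qquad\|\Pi_ZP_j^B\|_F^2\le N+o(1).$$

Eq. (16) gives $\mathcal O_{A\to B}(i,j)\le(\sqrt N+\sqrt D)^2/i+o(1)$. Since $N\le i/D_b+1$, the claim follows for small $\delta$. ∎

Together, Theorems 4.2, 5.1 and 5.2 describe the worst case.

**Corollary 5.3.** *Let $(i,j,n)$ run through a sequence with $i\le j\le n-i$ and $i\to\infty$. Take infima over all $n$-point sets $X\subset\Omega$.*

1. *If $j/J\to0$, then $\inf_X\mathcal O_{B\to A}(i,j)$ and $\inf_X\mathcal O_{A\to B}(i,j)$ both tend to $0$.*
2. *If $j/J\to\infty$, then $\inf_X\mathcal O_{B\to A}(i,j)\to1$, and all limit points of $\inf_X\mathcal O_{A\to B}(i,j)$ lie in $[1/D,1/D_b]$.*

*In the second case, $\inf_X\mathcal O_{A\to B}(i,j)$ tends to $1$ if and only if $\nu<1$. If $\mu\lfloor\nu\rfloor<\nu$, in particular if $\mu<1$ or $\nu<2$, then*

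$$\inf_X\mathcal O_{A\to B}(i,j)\longrightarrow\binom{d+\lfloor\nu\rfloor}{d}^{-1}.$$

For the kernels of Example 4.3, this limit is exactly $1/3$ in dimension one and $1/10$ in dimension three.

## 6 Conclusion and outlook

On a bounded set, the leading eigenspaces of two Sobolev kernel matrices are aligned in mean square without any condition on the points. For large $i$, the worst case is governed by the threshold $i(n/i)^\kappa$. If $\nu\ge1$, tight clusters can hide a fixed fraction of the leading eigenspace of the smoother kernel from the rougher one, while the reverse cannot happen.

Two points remain open. If $\mu\lfloor\nu\rfloor\ge\nu$, for example for $(\mu,\nu)=(3/2,5/2)$, we only locate the guaranteed fraction between $1/D$ and $1/D_b$. We also do not know whether the rates $\gamma$ and $\gamma/2$ beyond the threshold are optimal.

## Appendix A: The smallest eigenvalue for shrinking clusters

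We prove the two bounds on $\Lambda=\lambda_{\min}(A_Z)$ used for Theorem 5.2. Choose $\rho>0$ smaller than half the minimal distance between the points $z_t$. For each $|\beta|\le b$, take a smooth function $\phi_\beta$ that is supported in $\{\|x\|<\rho\}$ and equals $x^\beta$ near the origin.

Given data $u$ on $Z$, extend them by zero to any omitted cluster points. Unisolvence provides coefficients $\alpha_{t,\beta}$ with $\|\alpha\|\le C\|u\|$ such that

$$f=\sum_{t=1}^N\sum_{|\beta|\le b}\alpha_{t,\beta}\,\delta^{-|\beta|}\phi_\beta(\cdot-z_t)$$

interpolates $u$ for all small $\delta$. The constant depends only on $U$. Hence $\|f\|_\nu\le C\delta^{-b}\|u\|$, and Eq. (1) gives $\Lambda\ge c\delta^{2b}$.

Now let $b=\nu$ and $|\beta|=\nu$. By Eq. (2), the functions $x^\beta\psi(x/r)$ remain bounded in $\|\cdot\|_\nu$ as $r\to0$. They tend to zero in $L^2$, and hence weakly in $H^{\nu+d/2}(\mathbb R^d)$. By Mazur's lemma, for any $\zeta>0$ some finite convex combination of them, with all $r<\rho$, has norm at most $\zeta$. This combination still equals $x^\beta$ near the origin, so we may use it as $\phi_\beta$.

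For all sufficiently small $\delta$, depending on $\zeta$, we obtain

$$\|f\|_\nu\le C\big(\zeta\delta^{-\nu}+\delta^{1-\nu}\big)\|u\|,$$

with $C$ independent of $\zeta$. Since $\zeta$ is arbitrary, Eq. (1) gives $\Lambda/\delta^{2\nu}\to\infty$. ∎
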